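# From Noisy Data to Global Stability of Unknown Networks: A Sharp Worst-Case Threshold and a Polynomial Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a continuous-time network with unknown coefficients can be globally stabilized from data corrupted by a bounded disturbance, if states are measured exactly and more data may be collected during operation. Subsystem $i$ has $N_i$ library functions with closed-loop growth of degree at most $q$. Each of its candidate models is assumed to have a known controller that gives exponential input-to-state stability (ISS), with linear gains, small gain from its neighbors, and overshoot of order $r^{p_i}$ from a large initial amplitude $r$. If
$$\prod_{i\in\mathcal C}p_i^{N_i}<\frac q{q-1}$$
for every strongly connected component $\mathcal C$, then, for full-rank initial data and small noise, a decentralized scheme makes the network ISS, and hence globally asymptotically stable when the disturbance is absent. It uses $O(\log\log r)$ additional samples. If the inequality is strictly reversed on some component, there is a network with the same topology and parameters that no deterministic causal controller keeps bounded, however small the noise, the parameter uncertainty and the coupling. That network has a non-polynomial known part. We also construct a five-dimensional *polynomial* system with one unknown coefficient that is ISS-stabilizable for every small value of the coefficient, yet cannot be kept bounded by any such controller under arbitrarily small noise.

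## 1 Introduction

Large-scale networks are usually stabilized one subsystem at a time. Each subsystem receives a controller that makes it ISS with respect to its neighbors, and a small-gain condition gives stability of the whole [2].

Zaker, Nejati and Lavaei [1] showed that this can be done without a model. For polynomial subsystems, one exact trajectory satisfying a rank condition can yield a controller and a quadratic ISS Lyapunov function. Composing these functions certifies global asymptotic stability (GAS). They regard errors in the data as manageable, and leave broader classes of systems to future work.

**Primary Challenge.** An error in the coefficient of a superlinear term, however small, dominates the linear terms far from the origin. Data collected at one amplitude can therefore be inadequate at a larger one. One may collect more data and redesign the controller. But the new controller has its own transient, which may carry the subsystem and its neighbors to amplitudes where the data are inadequate again. Global stabilization from noisy data depends on whether this process stops.

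**Background Research.** The works [3, 4] on polynomial systems and [5] on infinite networks give sufficient conditions for one fixed feedback to stabilize all models consistent with noisy data. They do not determine what is possible when those conditions fail.

Continuous-time adaptive control offers global results under matching, triangularity or growth conditions [6, 7, 8], and by supervisory switching [9]. The closest positive result is due to Karafyllis, Kontorinaki and Krstic [10]. Given nominal stabilizers and Lyapunov functions for a linearly parameterized family, they regulate the unknown plant with no restriction on growth. Their theorems assume that there are no disturbances. Ho, Le, Doyle and Yue [11] allow disturbances in discrete time, and require nominal controllers that tolerate a fixed parameter error.

Sharp limits on adaptation are known in discrete time. They include Guo's critical exponent $4$ [12], the polynomial criterion of Li, Xie and Guo [13], and a recent result for unknown exponents [14]. There the controller acts one step before it sees the effect of an error, a delay that continuous feedback does not have. Freeman's continuous-time counterexample [15] concerns a known plant with inexact state measurements. We know of no earlier sharp limit on learning with continuous, exact state feedback.

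**Original Contributions.** Under the assumptions summarized in the abstract, Theorem 1 shows that a second compositional condition, on overshoot exponents and library sizes, suffices for global stabilization. Theorem 2 shows that its threshold is sharp in the worst case on every topology, even for centralized controllers. The case of equality is left open. Quadratic ISS Lyapunov functions with uniform bounds always meet the condition. Any fixed superlinear overshoot violates it on a long enough ring.

Theorem 3 gives the polynomial counterexample. It shows that, for the system class of [1], stabilizability of every candidate model does not imply stabilizability from noisy data.

## 2 Problem description

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $E^\dagger$ for a left inverse of $E$. The class $\mathcal K_\infty$ has its usual meaning. For a fixed $\lambda>0$,
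$$\|w\|_{t_0,t}:=\sup_{t_0\le s\le t}e^{-\lambda(t-s)}\|w(s)\|.$$
An empty maximum is zero. Throughout, $q\ge2$ is an integer and $q_*:=q/(q-1)$. The letter $C$ denotes positive constants that may change from line to line.

### 2.2 Individual Subsystems

Let $\mathcal G$ be a directed graph on $\{1,\dots,M\}$, where $j\to i$ means that subsystem $j$ affects subsystem $i$. The subsystems are
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i)+E_i\big(\Theta_i\psi_i(x_i,u_i)+d_i\big)+\sum_{j\to i}D_{ij}x_j. \tag{1}$$
The map $f_i$ and the library $\psi_i$, with values in $\mathbb R^{N_i}$, are known and locally Lipschitz. The matrices $D_{ij}$ and $E_i$ are known, and $E_i$ has full column rank. The matrix $\Theta_i$ is *unknown*. The disturbance is an unknown measurable signal with
$$\|d\|_\infty:=\max_i\sup_t\|d_i(t)\|\le\varepsilon$$
for a known $\varepsilon>0$. The model in [1] has $f_i=0$, $E_i=I$, $\Theta_i=[A_i\ \ B_i]$, $\psi_i=[\mathcal F_i(x_i);u_i]$ and $d_i=0$.

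### 2.3 Interconnected Network

We assume that the small-gain design would succeed if the models were known. A *local controller* has the form $\dot\xi=G(\xi,x_i)$, $u_i=k(\xi,x_i)$, with $G,k$ locally Lipschitz. When it is started at time $t_0$, its state $\xi(t_0)$ is set to a prescribed function of $x_i(t_0)$. Static feedback is a special case.

**Assumption 1.** There are constants $\alpha\ge1$, $\lambda>0$, $\gamma\in(0,1)$, $p_i\ge1$, known sets $\mathcal S_i\ni\Theta_i$, and a known local controller for each $\Theta\in\mathcal S_i$, with the following property. Replace $\Theta_i$ by $\Theta$ in (1), and start its controller at time $t_0$ with $\|x_i(t_0)\|=r$. For all locally bounded measurable signals $x_j$ and $d_i$, the closed-loop solution exists for all $t\ge t_0$, and
$$\|x_i(t)\|\le\alpha e^{-\lambda(t-t_0)}(r+r^{p_i})+\gamma\max_{j\to i}\|x_j\|_{t_0,t}+\alpha\|d_i\|_{t_0,t}, \tag{2a}$$
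$$\|\psi_i(x_i(t),u_i(t))\|\le\alpha\big(\|x_i(t)\|+\|x_i(t)\|^q\big). \tag{2b}$$

We call $p_i$ the *overshoot exponent*. The set $\mathcal S_i$ need not be convex, and the controller need not depend continuously on $\Theta$.

**Remark 1.** Suppose that, with constants uniform over $\mathcal S_i$, the closed loops have Lyapunov functions satisfying
$$\underline\alpha_i\|x_i\|^2\le\mathcal V_i\le\overline\alpha_i(\|x_i\|^2+\|x_i\|^{2p_i}),\qquad \dot{\mathcal V}_i\le-\kappa_i\mathcal V_i+\rho_i\sum_{j\to i}\|x_j\|^2+C\|d_i\|^2 .$$
Let $H_{ij}=\rho_i/(\kappa_i\underline\alpha_i)$ for $j\to i$, and $H_{ij}=0$ otherwise. If $H$ has spectral radius below one, choose a positive vector $\pi$ with $H\pi<\pi$. Integration then gives (2a) in the coordinates $x_i/\sqrt{\pi_i}$, for small $\lambda$.

The compositional condition of [1] implies this spectral condition. The disturbance term follows from Young's inequality, at the price of an arbitrarily small increase in $\rho_i$. Thus the certificates of [1], when uniformly bounded, correspond to $p_i=1$. Their libraries satisfy (2b) if the monomials and feedbacks have degree at most $q$ and the feedback coefficients are bounded.

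**Assumption 2.** Each subsystem has initial data matrices $\mathcal J_i^0,\mathcal Y_i^0$. The matrix $\mathcal J_i^0$ has full row rank $N_i$, and every column of $\mathcal Y_i^0-\Theta_i\mathcal J_i^0$ has norm at most $\varepsilon$.

Such columns can be obtained without derivatives. Over an interval $[\sigma,\sigma']$, set
$$\bar\psi=\frac1{\sigma'-\sigma}\int_\sigma^{\sigma'}\!\psi_i\,dt,\qquad \bar\eta=\frac{E_i^\dagger}{\sigma'-\sigma}\Big(x_i(\sigma')-x_i(\sigma)-\int_\sigma^{\sigma'}\!\Big(f_i+\sum_{j\to i}D_{ij}x_j\Big)dt\Big). \tag{3}$$
Then $\bar\eta-\Theta_i\bar\psi$ is an average of $d_i$.

### 2.4 GAS Property and Causal Controllers

With $r_0:=\max_i\|x_i(0)\|$, the goal is an estimate
$$\max_i\|x_i(t)\|\le\beta(r_0)e^{-\lambda t}+\frac{2\alpha}{1-\gamma}\|d\|_\infty,\qquad\beta\in\mathcal K_\infty. \tag{4}$$
It gives GAS when $d=0$ during operation, even though the initial data are noisy.

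Our negative results concern a much weaker goal and a very large class of controllers.

**Definition 1.** Fix a set of possible parameters and a noise bound. A *scenario* is an admissible pair $(\Theta,d)$. A *causal controller* assigns to every initial state and scenario an input and a corresponding solution on some interval $[0,T)$, subject to one rule. If, along this solution, another scenario produces the same signals $\Theta_i\psi_i+d_i$ on $[0,t]$, where $t<T$, then it is assigned the same input and solution on $[0,t]$.

The controller *keeps the network bounded* if every assigned solution is defined and bounded on $[0,\infty)$.

This definition includes centralized deterministic controllers with unlimited memory and input size, and with access to the entire past of $x$ and $\dot x$.

> **Problem 1.** For which topologies $\mathcal G$ and parameters $(N_i,p_i,q)$ can every network satisfying Assumptions 1 and 2 be globally stabilized by a causal controller when the noise is sufficiently small?

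## 3 Data-driven construction of local controllers

For a matrix $\mathcal J$ of full row rank, define the norm
$$|\psi|_{\mathcal J}:=\min\{\|g\|_1:\mathcal Jg=\psi\}.$$
It measures how far $\psi$ lies outside the region covered by the data. Adding columns to $\mathcal J$ cannot increase it. Each subsystem independently runs the following procedure.

> **Algorithm 1.** Initialize $(\mathcal J_i,\mathcal Y_i)=(\mathcal J_i^0,\mathcal Y_i^0)$.
>
> 1. Choose any $\hat\Theta\in\mathcal S_i$ such that all columns of $\mathcal Y_i-\hat\Theta\mathcal J_i$ have norm at most $\varepsilon$. Start its controller.
> 2. Run until the first time $\sigma$, possibly the starting time, at which $\|x_i\|\ge1$ and $|\psi_i|_{\mathcal J_i}\ge4N_i\|x_i\|$. Call this an *event* of *amplitude* $r=\|x_i(\sigma)\|$.
> 3. Keep the same controller until the first time $\sigma'$ at which $\sigma'-\sigma=1$, or $\|x_i(\sigma')-x_i(\sigma)\|=1$, or $|\psi_i(\sigma')-\psi_i(\sigma)|_{\mathcal J_i}=N_ir$.
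> 4. Append the columns (3) to $\mathcal J_i$ and $\mathcal Y_i$, and return to Step 1.

Step 1 is always feasible, since $\Theta_i$ is a valid choice. Continuity gives $\sigma'>\sigma$. Switching between consistent models follows [9, 10, 11], and sampling when uncertainty is large follows [16].

Put
$$\delta:=\frac{1-\gamma}{2\alpha},\qquad \nu_i:=\max_{\|\psi\|=1}|\psi|_{\mathcal J_i^0},\qquad \varepsilon_0:=\min_i\frac{\delta}{\max\{8N_i,\,4\alpha\nu_i\}}.$$
The true subsystem obeys the model $\hat\Theta$ with disturbance $\hat d_i=d_i+(\Theta_i-\hat\Theta)\psi_i$. Hence (2b) holds throughout the algorithm.

**Lemma 1.** *Under Assumptions 1 and 2 with $\varepsilon\le\varepsilon_0$, we have $\|\hat d_i\|\le\|d_i\|+\delta\|x_i\|$ in Step 2, before the event.*

*Proof.* Every column of $(\Theta_i-\hat\Theta)\mathcal J_i$ has norm at most $2\varepsilon$. Therefore
$$\|(\Theta_i-\hat\Theta)\psi_i\|\le2\varepsilon|\psi_i|_{\mathcal J_i}.$$
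If $\|x_i\|\ge1$, the absence of an event gives $|\psi_i|_{\mathcal J_i}\le4N_i\|x_i\|$. If $\|x_i\|<1$, then (2b) gives $|\psi_i|_{\mathcal J_i}\le2\alpha\nu_i\|x_i\|$. The choice of $\varepsilon_0$ covers both cases. ∎

The next lemma shows that repeated events require doubly exponential growth of the state. It uses the determinant exchange familiar from barycentric spanners [17].

**Lemma 2.** *Under Assumptions 1 and 2, if the first $n$ events of $\Sigma_i$ have amplitudes at most $R$, where $R\ge1$, then*
$$n\le N_i\,\frac{\log\log(3R)}{\log q_*}+C_i, \tag{5}$$
*where $C_i$ depends only on $\alpha,q,N_i$ and $\mathcal J_i^0$.*

*Proof.* Write $N=N_i$. At the cost of adding one to $C_i$, assume that all $n$ samples have been stored. By Steps 2 and 3 and (2b), the column $\bar\psi_k$ from an event of amplitude $r_k$ satisfies
$$|\bar\psi_k|_{\mathcal J}\ge3Nr_k,\qquad\|\bar\psi_k\|\le2\alpha(3r_k)^q, \tag{6}$$
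where $\mathcal J$ contains all earlier columns.

For $I\subseteq\{1,\dots,n\}$, let $\operatorname{vol}(I)$ be the largest absolute determinant of $N$ columns taken from $\mathcal J_i^0$ and $\{\bar\psi_k:k\in I\}$. The rank condition gives $\operatorname{vol}(\emptyset)>0$.

Insert the columns indexed by $I$ in chronological order. Let $B$ be a maximizing basis just before $\bar\psi_k$ is inserted. By (6), some entry of $B^{-1}\bar\psi_k$ has modulus at least $3r_k$. By Cramer's rule, exchanging the corresponding column multiplies the absolute determinant by at least $3r_k$. Thus
$$\operatorname{vol}(I)\ge\operatorname{vol}(\emptyset)\prod_{k\in I}3r_k. \tag{7}$$

Let $S_k$ be the sum of the $k$ smallest numbers among $\log(3r_1),\dots,\log(3r_n)$. Apply (7) to these $k$ samples, and bound the volume above by Hadamard's inequality and (6). For a fixed constant $C_0\ge0$ and $N\le k\le n$, we obtain
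$$S_k\le q(S_k-S_{k-N})+C_0,\qquad\text{equivalently}\qquad S_k-C_0\ge q_*(S_{k-N}-C_0).$$
Since $S_k\ge k$, we have $S_k-C_0\ge1$ for $k\ge k_0:=\lceil C_0\rceil+1$. If $n\ge k_0+N$, the two forms of the inequality give
$$q_*^{\lfloor(n-k_0)/N\rfloor}\le S_n-C_0\le qN\log(3R).$$
Taking logarithms proves (5). Smaller $n$ are absorbed in $C_i$. ∎

## 4 Compositional condition for the interconnected network

An event at $\Sigma_i$ can increase the double logarithm of the amplitude by about $\log p_i$. Lemma 2 in turn bounds the number of events by that double logarithm. These two estimates form a feedback loop, and the next theorem requires its gain to be below one. For a strongly connected component $\mathcal C$ of $\mathcal G$, possibly a single vertex, define
$$P(\mathcal C):=\prod_{i\in\mathcal C}p_i^{N_i}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0$. If*
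$$P(\mathcal C)<q_*\quad\text{for every strongly connected component }\mathcal C, \tag{8}$$
*then all solutions under Algorithm 1 exist on $[0,\infty)$ and satisfy (4). The total number of events is at most $C(1+\log\log(3+r_0))$. The function $\beta$ and the constant $C$ may depend on the network and the initial data.*

*Proof.* We work on the maximal interval on which the solution exists and events are locally finite.

*Step 1: an estimate across switches.* Let $\alpha_1=2^{1+\max_ip_i}\alpha e^\lambda$, and define
$$\Gamma_i(t):=\max\Big\{\alpha e^{-\lambda t}(r_0+r_0^{p_i}),\ \max_{(\sigma,r):\,\sigma<t}\alpha_1e^{-\lambda(t-\sigma)}r^{p_i}\Big\},$$
where $(\sigma,r)$ ranges over the events of $\Sigma_i$.

During a sampling interval, $\|x_i\|\le2r$. The next controller therefore starts by time $\sigma+1$, from an amplitude of at most $2r$. On the remaining intervals we apply (2a) and Lemma 1. At all times,
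$$\|x_i(t)\|\le\Gamma_i(t)+\gamma\max_{j\to i}\|x_j\|_{0,t}+\frac{1-\gamma}2\|x_i\|_{0,t}+\alpha\|d\|_\infty. \tag{9}$$

*Step 2: boundedness and the number of events.* Treat the components in topological order. Suppose that all states upstream of $\mathcal C$ are bounded by $U$. List the events in $\mathcal C$ chronologically as $(\sigma_k,r_k)$, $k\ge1$, and let $i_k$ be the subsystem of the $k$th event.

Drop the exponential factors in (9), and take the maximum over $\mathcal C$ and over past times. Since $\gamma+(1-\gamma)/2<1$,
$$\max_{i\in\mathcal C}\|x_i(t)\|\le\max\Big\{R_0,\ C_1\max_{\sigma_k<t}r_k^{p_{i_k}}\Big\}. \tag{10}$$
Here $C_1\ge1$ is a constant and $R_0=C(1+r_0^{\max_ip_i}+U)\ge1$.

Define $R_k=C_1R_{k-1}^{p_{i_k}}$ and $\ell_k=\log(3R_k)$. Induction using (10) gives $r_k\le R_{k-1}$. Also $\ell_k\le p_{i_k}\ell_{k-1}+\log C_1$. If $m_i$ of the first $n$ events belong to $\Sigma_i$, then
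$$\ell_n\le(\ell_0+n\log C_1)\prod_{i\in\mathcal C}p_i^{m_i}.$$
Lemma 2 with $R=R_n$ yields
$$n\le C(1+\log\ell_n),\qquad\prod_{i\in\mathcal C}p_i^{m_i}\le C\ell_n^\Lambda,\qquad\Lambda:=\frac{\log P(\mathcal C)}{\log q_*}<1.$$
Consequently $\ell_n^{1-\Lambda}\le C(\ell_0+\log\ell_n)$, which implies
$$\ell_n\le C\ell_0^{1/(1-\Lambda)},\qquad n\le C(1+\log\ell_0).$$
So $\mathcal C$ has finitely many events, and (10) bounds its states. There are finitely many components, so all the numbers $\ell_n$ are bounded by a polynomial in $\log(3+r_0)$. This proves the event count.

*Step 3: global existence.* After the last switch, every subsystem keeps one controller. The states are bounded, and so is $\hat d_i$, by (2b). The existence statement in Assumption 1 shows that the plant and controller states have limits at any finite endpoint of the maximal interval. That interval is therefore $[0,\infty)$.

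*Step 4: decay.* The function $e^{\lambda t}\Gamma_i(t)$ is nondecreasing. Taking weighted suprema in (9) gives
$$\max_i\|x_i(t)\|\le\frac2{1-\gamma}\max_i\Gamma_i(t)+\frac{\|d\|_\infty}\delta. \tag{11}$$
The last term is at most $1/8$. By Step 2, the first term is at most $A(r_0)e^{-\lambda(t-\hat\sigma)}$, where $A\ge1$ is nondecreasing and $\hat\sigma$ is the last event time before $t$, or zero if there is none.

At an event, the left side of (11) is at least one. Each event thus occurs within $\lambda^{-1}\log(2A(r_0))$ of the preceding one, or of time zero. The number of events is bounded, so all of them occur before a time that is bounded by a nondecreasing function of $r_0$.

The first term of (11) is therefore at most $e^{-\lambda t}$ times a nondecreasing function of $r_0$. If $r_0\le\delta/4$, then (11) excludes a first event, and this function can be taken to be $2r_0/\delta$. It is thus dominated by some $\beta\in\mathcal K_\infty$, which proves (4). ∎

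## 5 Sharpness of the compositional condition

We first show that a bounded disturbance can hide a coefficient to a precision inversely proportional to the size of its library function. The nested-interval argument is modeled on the discrete-time lower bounds in [13].

**Lemma 3.** *Suppose that the unknowns enter a system through finitely many scalar signals $\theta_k\psi_k(x)+d_k$. Let the $\theta_k$ range independently over compact intervals of length $4\mu>0$, and let all disturbances with $|d_k|\le4\mu$ be admissible. Fix state coordinates $z_k$ and an initial state at which all $\psi_k$ vanish.*

*For every causal controller whose solutions are all defined on $[0,\infty)$, there is a scenario with the following property. For all $k$ and all integers $j\ge0$, if $|\psi_k|$ first reaches $4^j$ at time $t$, then*
$$|\theta_k-z_k(t)|\ge\mu4^{-j}. \tag{12}$$

*Proof.* We construct the trajectory in stages. While $|\psi_k|$ is waiting to reach $4^j$, we keep an interval $I_k$ of length $4\mu4^{-j}$. Every parameter in $\prod_kI_k$ will explain the trajectory so far with an admissible disturbance.

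At each stage, choose a parameter in this box. Use the disturbance that explains the past, followed by zero. By causality, the solution extends the existing trajectory. Run it until some $|\psi_k|$ reaches its next level. During this stage $|I_k||\psi_k|\le4\mu$ for every $k$, so the whole box remains consistent.

For each $k$ that has reached its level $4^j$, replace $I_k$ by the outer quarter farther from the current value of $z_k$. Every point of this quarter satisfies (12).

If some stage never ends, use its scenario. Otherwise choose a parameter in all the nested boxes, together with the disturbance that explains the constructed trajectory, extended by zero if necessary. By causality its solution agrees with every stage. Some $\psi_k$ is unbounded over the stages, so global existence forces them to cover $[0,\infty)$. ∎

**Theorem 2.** *Fix a directed graph $\mathcal G$, integers $N_i\ge1$ and $q\ge2$, exponents $p_i\ge1$, and $\gamma\in(0,1)$. Suppose that $P(\mathcal C)>q_*$ for some strongly connected component $\mathcal C$. Then there is a network (1) with these parameters, with monomial libraries, locally Lipschitz $f_i$, and*
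$$\mathcal S_i=\{\operatorname{diag}(\theta_1,\dots,\theta_{N_i}):|\theta_k|\le1/4\},$$
*such that:*

*(a) Assumption 1 holds.*

*(b) For every $\varepsilon>0$, no causal controller keeps the network bounded, even if each unknown coefficient is restricted to an arbitrary subinterval of $[-1/4,1/4]$ of positive length.*

Part (b) also covers controllers that are given prior data. Any finite data set whose errors are strictly smaller than $\varepsilon$ leaves such a box of consistent coefficients.

*Proof.* The network has one cell for each unknown coefficient, and the cells of $\mathcal C$ are excited in turn. A mistuned cell escapes in finite time unless its controller applies a brake. Braking raises the amplitude to the power $p_i$ before the next cell is excited.

*Construction.* Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$. Fix a Lipschitz function $\phi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Put $L=\sum_{i\in\mathcal C}N_i$ and $\Omega=2\pi/(7L)$.

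Subsystem $i$ has a scalar state $b_i$, an oscillator $\omega_i\in\mathbb R^2$, and $N_i$ cells. With $\perp$ denoting rotation by $\pi/2$,
$$\dot\omega_i=\Omega\omega_i^\perp-\omega_i+\operatorname{sat}(b_i)\frac{\omega_i}{\max\{1,\|\omega_i\|\}}.$$

Number the cells of $\mathcal C$ by $k=0,\dots,L-1$, and give all other cells the number $0$. The *local time* of a cell is
$$\tau=(\Omega^{-1}\arg\omega_i-7k)\bmod 7L.$$
It advances at unit speed when $\omega_i\ne0$. Define
$$(\phi_1,\phi_2,\phi_3,\phi_4)=\operatorname{sat}(\|\omega_i\|)\,\Big(\phi(\tau),\ \phi(\tau-4),\ \phi(\tau-5),\ \phi\big(\tfrac{\tau-3}4\big)\Big).$$
These are Lipschitz functions of $\omega_i$ that vanish at $\omega_i=0$.

A cell has states $a,y,h,z,c$, inputs $u,v$, library function $y^q$, and dynamics
$$\begin{aligned}
\dot a&=-a+\phi_1b_i,\\
\dot y&=-y+\phi_2\big(1-\operatorname{sat}(c-2)\big)(|a|+|h|),\\
\dot h&=-h-zy^q+\theta y^q+d,\\
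\dot z&=\Big(1-\phi_4\big(1-\operatorname{sat}(c-2)\big)\operatorname{sat}(|y|-1)\Big)u,\\
\dot c&=\max\{v,0\}+(1-\phi_4)\min\{v,0\}.
\end{aligned} \tag{13}$$
Here $z$ is the tuning variable and $c$ is the brake. Finally, for a small $\varrho>0$,
$$\dot b_i=-b_i+\varrho\sum_{j\to i}b_j+\sum_{\text{cells of }\Sigma_i}\phi_3\operatorname{sat}(c-1)(|a|+|y|)^{p_i}. \tag{14}$$
This is an autonomous network of the form (1), and (2b) is immediate.

*Proof of (a).* The nominal controller brakes at most once and tunes $z$ exactly. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(y)=1$ for $|y|\ge1$. Put $\zeta=z-\theta\chi(y)$ and $r=\|x_i(t_0)\|$. Let $\Delta=0$ if $r\le1/2$, and $\Delta=3+r$ otherwise.

Let $t_1\in[t_0,t_0+7L)$ be the first time at which $\tau=1$. It is determined by $x_i(t_0)$. If $\omega_i(t_0)=0$, then $\phi_1,\dots,\phi_4$ vanish forever, and we take $t_1=t_0$. With $\hat\phi=\phi/\int\phi$, use in each cell
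$$\begin{aligned}
\dot s&=4(1+|a|+|h|+|y|^q),\qquad s(t_0)=0,\\
u&=\theta\chi'(y)\dot y-\zeta(t_0)\hat\phi(s-1)\dot s,\\
v&=\Delta\hat\phi(s)\dot s-(c(t_0)+\Delta)\hat\phi(t-t_1-1).
\end{aligned}$$
Since $\dot y$ is a known function of the state, this is a local controller. Its internal state consists of $s$, a timer and stored constants.

The variable $s$ reaches $2$ at some time $t'\le t_0+1/2$. Up to that time,
$$\int_{t_0}^{t}(|a|+|h|+|y|^q)\le\tfrac12,\qquad|y|\le r+\tfrac12. \tag{15}$$

The first term of $v$ is nonnegative. The second acts later, when $\tau\in[2,3]$ and $\phi_4=0$. Hence $\dot c=v$. It follows that $c=c(t_0)+\Delta$ from the moment $s=1$ until $t_1+1$, that $c=0$ after $t_1+2$, and that $|c|\le8r$ throughout.

The first term of $u$ is nonzero only when $|y|<1$. The second is nonzero only when $1<s<2$, and then either $|y|\le1$ or $c\ge3$, according to the value of $\Delta$. Hence $\dot z=u$. Thus $|\zeta|\le|\zeta(t_0)|\le Cr$, and $\zeta=0$ after $t'$. By (15), $\int|\zeta y^q|\le Cr$.

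Next consider the cell's term in the last sum of (14). It vanishes identically if $r\le1/2$, and it always vanishes after $t_1+2$. Let $r>1/2$. Within $[t_0,t_1+2]$, every time with $\phi_3>0$ precedes $t_1$ and all times with $\phi_1>0$. At such a time $|a|\le r$. Also $|y|\le r+1/2$, by (15) and because $c\ge3$ on $[t',t_1+1]$. The term is therefore at most $(3r)^{p_i}$, and it acts for a time of at most $7L+2$.

Since $|\theta(1-\chi(y))y^q|\le|y|/4$, the function $W=|y|+2|h|$ satisfies, almost everywhere,
$$\dot W\le-\tfrac12W+|a|+2|\zeta y^q|+2|d|.$$
Moreover,
$$\tfrac d{dt}|a|\le-|a|+|b_i|,\qquad\tfrac d{dt}\|\omega_i\|\le-\|\omega_i\|+|b_i|,\qquad|z|\le|\zeta|+C|y|.$$
Together with (14), these inequalities form a stable linear cascade. They hold on the maximal interval of existence, so they exclude finite escape. Integrating them gives (2a) with $\lambda=1/4$ and neighbor gain $C\varrho$, where $C$ is independent of $\varrho$ and $\theta$. Choose $\varrho\le\gamma/C$.

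*Proof of (b).* Suppose that a causal controller keeps the network bounded. Choose $\mu>0$ so that $4\mu$ is smaller than every interval length and every $\varepsilon/\sqrt{N_i}$. Start with $b_i=B_0$ and $\omega_i=(1,0)$ for $i\in\mathcal C$, and with all other states zero. Take the scenario of Lemma 3, using the coordinate $z$ of each cell. All states $b_i,a,y$ remain nonnegative.

Let $B_n=\min_{i\in\mathcal C}b_i(7n)$. If $B_0,\dots,B_n\ge e^7$, then the oscillators in $\mathcal C$ stay on the unit circle up to time $7n+7$. During $[7n,7n+7]$, the only cell of $\mathcal C$ with nonzero $\phi_1,\dots,\phi_4$ is then cell $n\bmod L$, and its local time is $\tau=t-7n$. Let $p(n)$ be the overshoot exponent of its subsystem. For this cell, put
$$Y_n=\max\Big\{6,\max_{t\le7n+7}y(t)\Big\},\qquad Z_n=\max\{B_n,Y_n\},$$
with $Y_n=6$ for $n<0$.

We claim that there are $K\ge1$ and $\kappa\in(0,1)$, independent of $n$ and $B_0$, such that
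$$B_0,\dots,B_n\ge e^7\quad\text{and}\quad B_n^{q-1}\ge KY_{n-L}^q\qquad\Longrightarrow\qquad B_{n+1}\ge\kappa Z_n^{p(n)}. \tag{16}$$

Write $Y=Y_{n-L}$ and use $\tau$ as time. We have $y\le Y$ at all times up to $\tau=4$. With $\kappa_1=e^{-7}/2$, we have $a\ge\kappa_1B_n$ on $[1,7]$. Since $B_n\ge K^{1/(q-1)}Y$, a large $K$ ensures $\kappa_1B_n/5\ge6Y$.

The brake $c$ is nondecreasing on $[4,6]$. Suppose that $c(4.75)\le2$. Then $\dot y=-y+a+|h|$ on $[4.25,4.75]$, so
$$y\ge\kappa_1B_n/5\ge6Y\qquad\text{on }[4.5,4.75].$$
Hence $y^q$ first reaches the least power of four above $Y^q$ at some time in $(4,4.5]$. From then until $\tau=4.75$, we have $y\ge6/e>2$ and $c\le2$. By (13), $z$ is constant there, whatever the input. Lemma 3 gives
$$|\theta-z|\ge\frac\mu{4Y^q}.$$
In particular, $|\theta-z|y^q\ge9\mu\ge2|d|$ on $[4.5,4.75]$.

On that interval, put $\tilde y=e^{\tau-4.5}y$ and $\tilde h=\operatorname{sign}(\theta-z)\,e^{\tau-4.5}h$. Then
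$$\dot{\tilde y}\ge|\tilde h|,\qquad\dot{\tilde h}\ge m\tilde y^q,\qquad m:=\frac{e^{-q}\mu}{8Y^q}.$$
If $\tilde y=\eta$ at some time, then $\tilde h$ has slope at least $m\eta^q$ afterwards. The integral of $|\tilde h|$ over the next $w$ time units is thus at least $m\eta^qw^2/4$, regardless of the value of $\tilde h$. So $\tilde y$ doubles within time $2(m\eta^{q-1})^{-1/2}$.

The successive doubling times sum to at most
$$7\big(m(\kappa_1B_n/5)^{q-1}\big)^{-1/2}\le C(\mu K)^{-1/2}.$$
For large $K$ this is below $1/4$, which contradicts global existence.

Therefore $c>2$ on $[5,6]$. Either $Y_n=Y\le B_n$, or $y$ attains $Y_n$ during $[4,5]$. In both cases $a+y\ge\kappa_1Z_n$ on $[5,6]$. For the subsystem $i$ containing the cell, (14) gives
$$b_i(6)\ge\frac{(\kappa_1Z_n)^{p(n)}}{2e}.$$
Every $j\in\mathcal C$ is reached from $i$ by a directed path of some length $l<|\mathcal C|$. Positivity in (14) gives $b_j(7)\ge e^{-1}\varrho^lb_i(6)/l!$. This proves (16).

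Write $P=P(\mathcal C)$. Any $L$ consecutive applications of (16) visit every cell once, and give
$$B_n\ge\kappa_2Z_{n-L}^P$$
for a constant $\kappa_2>0$. Since $P(q-1)>q$, we can choose $B_0$ so large that every $Z\ge\kappa^LB_0$ satisfies
$$Z\ge e^7,\qquad Z^{q-1}\ge K6^q,\qquad\kappa_2Z^P\ge2Z,\qquad(\kappa_2Z^P)^{q-1}\ge KZ^q.$$
For $n<L$, induction gives $B_n\ge\kappa^nB_0$, and the first two inequalities give the hypothesis of (16). For $n\ge L$, the last two give that hypothesis together with $B_n\ge2B_{n-L}$. Hence $B_n\to\infty$, a contradiction. ∎

A single arbitrarily weak link can thus decide whether stabilization from data is possible.

**Corollary 1.** *Let $1<p<q_*$, $M>\log q_*/\log p$ and $\gamma\in(0,1)$. There is a directed ring of $M$ subsystems satisfying Assumption 1, with $N_i=1$ and $p_i=p$, for which Theorem 2(b) holds. After any one link is removed, Algorithm 1 achieves (4) whenever Assumption 2 holds with $\varepsilon\le\varepsilon_0$.*

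*Proof.* On the ring, $P(\mathcal C)=p^M>q_*$, so Theorem 2 applies. Removing a link preserves Assumption 1 and leaves only single-vertex components, with $P(\mathcal C)=p<q_*$. ∎

## 6 A polynomial system that cannot be stabilized from noisy data

The obstruction does not depend on the saturations and oscillators used above. Consider
$$\dot y=-y+s,\qquad\dot s=-s+h^2+y^8v^2,\qquad\dot h=-h-zy+\theta y+d,\qquad\dot z=v,\qquad\dot v=u. \tag{17}$$
The drift is polynomial and the input matrix is constant, as in [1]. Only $\theta$ is unknown.

We use two results of Sontag and Wang for locally Lipschitz systems with an equilibrium at the origin.

- A forward complete system is ISS if the origin is GAS for $d=0$ and $\limsup_{t\to\infty}\|x(t)\|$ is bounded by a fixed $\mathcal K_\infty$ function of $\|d\|_\infty$ [18].
- ISS is equivalent to the existence of a smooth, positive definite, proper function $\mathcal V$ with $\dot{\mathcal V}\le-\beta_1(\|x\|)+\beta_2(|d|)$ for some $\beta_1,\beta_2\in\mathcal K_\infty$ [19].

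**Theorem 3.** *There is $\bar\theta>0$ such that the following hold for (17).*

*(a) For every known $\theta\in[-\bar\theta,\bar\theta]$, a smooth static state feedback makes the origin ISS with respect to $d$.*

*(b) If $\theta$ is only known to lie in an interval of positive length, then for every $\varepsilon>0$ no causal controller keeps the system bounded for all $|d|\le\varepsilon$.*

*Proof of (a).* First regard $v$ as the input. Put $K=\sqrt{1+s^2}$, $\zeta=z-\theta$ and $v=-K\zeta$. In the coordinates $(y,s,h,\zeta)$ the closed loop does not depend on $\theta$. With $\tau(t)=\int_0^tK\ge t$, we have
$$\zeta=\zeta(0)e^{-\tau},\qquad|y|\le|y(0)|+\tau.$$
So $\zeta y$ is bounded, and hence so is $h$ for bounded $d$. The function $g=y^8K\zeta^2$ satisfies
$$\int g\,dt\le\zeta(0)^2\int_0^\infty(|y(0)|+\tau)^8e^{-2\tau}d\tau<\infty,\qquad\tfrac d{dt}|s|\le-|s|+h^2+g(1+|s|).$$
Gronwall's inequality bounds $s$, so solutions are global and bounded. Since $\zeta\to0$, the upper limit of $|h|$ is at most $\|d\|_\infty$, and those of $|s|$ and $|y|$ are at most $\|d\|_\infty^2$. The linearization is Hurwitz. This system is therefore ISS, with a Lyapunov function $\mathcal V$ that is independent of $\theta$.

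Next we move the equilibrium to the origin. Let $x'=(y,s,h,z)$. Choose a smooth $\chi(x')\in[0,1]$ that vanishes for $\|x'\|\le1$ and equals one for $\|x'\|\ge2$. Use
$$v=k(x'):=-K\,(z-\theta\chi(x')).$$
For $|\theta|\le1$, this changes the preceding vector field by at most $C|\theta|$, and only where $\|x'\|\le2$. The bound on $\dot{\mathcal V}$ increases by at most $C|\theta|$. Solutions are therefore global, and
$$\limsup_{t\to\infty}\|x'\|\le\beta_3(\|d\|_\infty+|\theta|) \tag{18}$$
for some $\beta_3\in\mathcal K_\infty$ independent of $\theta$.

On the unit ball, the closed loop is a fixed Hurwitz linear system plus terms of size $O(|\theta|\|x'\|+\|x'\|^2+|d|)$. Hence there are $\bar r,\bar\theta,\bar d>0$ with the following property. For $|\theta|\le\bar\theta$ the origin is locally exponentially stable, and for $\|d\|_\infty\le\bar d$ every solution entering the ball of radius $\bar r$ satisfies $\limsup\|x'\|\le C\|d\|_\infty$.

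Decrease $\bar\theta$ and $\bar d$ until $\beta_3(\bar d+\bar\theta)<\bar r$. By (18), every solution with $\|d\|_\infty\le\bar d$ enters that ball. For larger disturbances, (18) is at most $\beta_3((1+\bar\theta/\bar d)\|d\|_\infty)$. The origin is thus ISS, with some smooth ISS Lyapunov function $\mathcal W$.

Finally we restore the integrator by backstepping [7]. Let $F(x',v)$ be the vector field of $x'$ for $d=0$. Write $F(x',v)-F(x',k)=(v-k)G(x',v)$ with $G$ smooth, and set
$$u=\nabla k\cdot F(x',v)-\nabla\mathcal W\cdot G-(v-k)\big(1+(\partial_hk)^2\big).$$
The derivative of $\mathcal W+(v-k)^2/2$ is at most the ISS bound for $\dot{\mathcal W}$ plus $-(v-k)^2+d^2/4$. This proves (a).

*Proof of (b).* Suppose that a causal controller keeps (17) bounded. Choose $4\mu$ smaller than $\varepsilon$ and the length of the interval. Start with $s(0)>0$ large and all other states zero, and take the scenario of Lemma 3 with $\psi=y$. Then $s,y\ge0$ and $\dot y\ge-y$.

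Let $Y_n=\max_{[0,n]}y$ for integers $n\ge1$. Variation of constants gives $Y_1\ge s(0)/e$ and
$$Y_{n+2}\ge e^{-(n+2)}\int_0^{n+1}(h^2+y^8v^2)\,dt. \tag{19}$$

Suppose that $Y=Y_n$ is large and is attained at time $\hat t\le n$. Choose $j$ with $Y^{1/4}/4<4^j\le Y^{1/4}$. Let $t_j\le\hat t$ be the first time at which $y=4^j$. Lemma 3 gives $|\theta-z(t_j)|\ge\mu Y^{-1/4}$. There are two cases.

*The controller corrects $z$.* Suppose that $|z(t)-z(t_j)|\ge\mu Y^{-1/4}/2$ for some $t\in[t_j,n+1]$. By the Cauchy–Schwarz inequality,
$$\int_{t_j}^{n+1}v^2\,dt\ge\frac{\mu^2Y^{-1/2}}{4(n+1)}.$$
On this interval $y\ge e^{-(n+1)}Y^{1/4}/4$. The integral in (19) is therefore at least $C^{-1}e^{-9n}Y^{3/2}$.

*The controller does not correct $z$.* Otherwise $\theta-z$ has constant sign on $[\hat t,\hat t+1]$, and $|\theta-z|y\ge\mu Y^{3/4}/(2e)$ there. Once $Y$ exceeds an absolute constant, the derivative of $e^{t-\hat t}h$ has constant sign and modulus at least $\mu Y^{3/4}/6$. A monotone function whose slope has modulus at least $m$ has square integral at least $m^2/12$ on a unit interval. The integral in (19) is therefore at least $C^{-1}Y^{3/2}$.

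In both cases, for a constant $C_2$ depending only on $\mu$,
$$\log Y_{n+2}\ge\tfrac32\log Y_n-10n-C_2.$$
Take $C_3\ge2(C_2+40)$ large, and choose $s(0)$ so that $\log Y_1\ge20+C_3$. Induction gives $\log Y_n\ge20n+C_3$ for all odd $n$. This contradicts boundedness. ∎

**Remark 2.** If $d=0$, then $\theta$ can be computed exactly from any interval on which $y$ is not identically zero. The failure is caused by the disturbance, however small it is. Hence a guarantee based only on nominal stabilizability, such as that of [10], has no counterpart for bounded disturbances, even when the nominal controllers are required to give ISS.

## 7 Discussions

### 7.1 Sample Complexity Analysis

Suppose that all $p_i=1$, as for quadratic certificates. Suppose also that $\alpha,\lambda,\gamma,q$ are fixed and that $N_i$ and the constants $C_i$ in (5) are bounded independently of $M$.

Step 2 of the proof of Theorem 1 can then be applied to the whole network at once. It gives $\ell_n\le\ell_0+CM(1+\log\ell_n)$, and hence $\ell_n\le C(\ell_0+M^2)$. By Lemma 2, each subsystem takes
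$$O\big(1+\log M+\log\log(3+r_0)\big)$$
additional samples, on every topology. It needs its neighbors' states only while taking those samples.

### 7.2 Interconnection Topologies

If all $p_i=p$ and $N_i=N$, the critical overshoot exponent is $q_*^{1/(NS)}$, where $S$ is the size of the largest strongly connected component. Table 1 evaluates it for the five benchmark configurations of [1], with $q=2$ and with inputs counted in the library.

**Table 1.** Worst-case thresholds for networks with the given topology and library size.

| Topology | $M$ | $N$ | $S$ | Critical exponent |
|---|---|---|---|---|
| Fully connected | 1000 | 12 | 1000 | $2^{1/12000}\approx1.000058$ |
| Directed ring | 2000 | 12 | 2000 | $2^{1/24000}\approx1.000029$ |
| Directed binary tree | 2047 | 6 | 1 | $2^{1/6}\approx1.122$ |
| Directed star | 1000 | 6 | 1 | $2^{1/6}\approx1.122$ |
| Directed line | 2000 | 7 | 1 | $2^{1/7}\approx1.104$ |

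The designs in [1] have $p=1$, below all five thresholds. By Theorems 1 and 2, this is the only common overshoot exponent that guarantees stabilization from noisy data for all sizes and topologies.

### 7.3 Limitations

We do not decide the case in which the largest $P(\mathcal C)$ equals $q_*$. The threshold is a worst-case statement, so a particular network above it may still be stabilizable. The networks that show sharpness have non-polynomial known parts and dynamic nominal controllers. Theorem 3 proves impossibility for a polynomial system with static nominal feedback, but does not locate a threshold within that smaller class. Both negative results concern deterministic controllers and worst-case disturbances.

Algorithm 1 needs exact states and a known noise bound. Selecting a consistent model and its controller is a subsystem-level problem, but it may be nonconvex, and we do not bound its computational cost.

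## 8 Conclusion

A small-gain condition that stabilizes a known network does not ensure that the network can be stabilized from noisy data. Under Assumptions 1 and 2, the worst-case boundary is $\max_{\mathcal C}\prod_{i\in\mathcal C}p_i^{N_i}=q/(q-1)$. Below it, and for small noise, decentralized relearning gives global stability with finitely many new samples. Above it, even centralized control can fail to keep the state bounded. Such a failure already occurs for a polynomial system with a single unknown coefficient.
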